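\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On observation-independent stability of the filter]
{On observation-independent stability of the filter for one-dimensional ergodic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the signal be a positive recurrent one-dimensional diffusion or birth-death chain, observed through a time-independent function in white noise of any intensity, zero included. Under absolute continuity of the initial distributions, we prove that the filter is stable in total variation, uniformly in the observation function and the noise intensity. If the signal has a spectral gap $\lambda$, and the initial densities have bounded variation and bounded ratio, the error is at most of order $(\lambda t)^{-1/2}$ in probability, with constants that depend only on these densities. For diffusions on the line with unit diffusion coefficient and Lipschitz drift, no better order holds uniformly in the observation. In particular, there is no observation-independent exponential bound even for the Ornstein--Uhlenbeck signal.
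\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL}, Chigansky and Liptser considered a Markov chain on $d$ states with positive transition intensities $\lambda_{pq}$, observed in white noise. They showed that the Wonham filters started from the true distribution $\nu$ and from a wrong one $\beta$, both positive, are at time $t$ within distance
\begin{equation}\label{CLbound}
d^2\max\frac{d\beta}{d\nu}\,\max\frac{d\nu}{d\beta}\,
\exp\Big(-2t\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}\Big).
\end{equation}
This is a non-asymptotic form of a theorem of Atar and Zeitouni \cite{AZ} (see \cite{CF} for refinements). Neither the observation function nor the noise intensity enters \eqref{CLbound}. Baxendale, Chigansky and Liptser \cite{BCL} went on to ask which ergodic properties of the signal pass to the filter whatever the observation is, and obtained such a rate when one row of the intensity matrix has no zeros. Both rates vanish for a birth-death chain with four or more states, and neither has a meaning for a diffusion.

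In this note we take up their question for one-dimensional signals. Ergodicity turns out to be inherited uniformly in the observation. The exponential rate in general is not. What the filter inherits is the rate $t^{-1/2}$ of the law of large numbers.

Throughout, the signal $X$ is either a regular conservative diffusion on an interval $\mathbb S\subseteq\mathbb R$, or an irreducible non-explosive birth-death chain on an interval $\mathbb S\subseteq\mathbb Z$. It is positive recurrent, with invariant distribution $\mu$ and semigroup $T_t$. We use two standard facts (for diffusions see \cite{IM} and \cite[Ch.~V]{RW}). First, $T_t$ is self-adjoint in $L^2(\mu)$ and $T_tf\to\mu(f)$ there. Second, two independent copies of $X$ form a strong Markov process, and they cannot change their order without meeting. We write $\|f\|_p$ for the norm in $L^p(\mu)$, and say that $X$ has \emph{spectral gap} $\lambda>0$ if
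$$
\|T_tf-\mu(f)\|_2\le e^{-\lambda t}\|f\|_2,\qquad f\in L^2(\mu),\ t\ge0 .
$$

The observation is
$$
Y_t=\int_0^th(X_s)\,ds+\sigma W_t,
$$
where $h:\mathbb S\to\mathbb R^q$ is Borel and locally bounded, $q\ge1$ is arbitrary, $\sigma\ge0$, and $W$ is a $q$-dimensional Wiener process independent of $X$. We call $(h,\sigma)$ a \emph{sensor}. The noiseless case $\sigma=0$ is allowed.

Let $P^\beta$ be the law of $(X,Y)$ when $X_0$ has distribution $\beta$. Put $\Y_t=\sigma\{Y_s,\,0\le s\le t\}$ and $\pi^\beta_t=P^\beta(X_t\in\cdot\,|\Y_t)$. If $\nu\ll\beta$, the functional $\pi_t^\beta$ is defined $P^\nu$-a.s., and under $P^\nu$ it is the wrongly initialized filter, denoted $\pi_t^{\beta\nu}$ in \cite{CL}. The total variation norm $\|\cdot\|$ is the $L^1$ norm of the density. For $\beta\ll\mu$ set
$$
V(\beta)=\inf\Big\{\|g_1\|_4+\|g_2\|_4:\ \frac{d\beta}{d\mu}=g_1-g_2,\ \ g_1,g_2\text{ nondecreasing}\Big\}.
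$$
It is finite, for instance, when $d\beta/d\mu$ has bounded variation. The letter $C$ always denotes an absolute constant.

\begin{theorem}\label{th-rate}
Assume $X$ has spectral gap $\lambda$. Assume $\nu\ll\beta\ll\mu$ and
$R:=V(\nu)+\|d\nu/d\beta\|_{L^\infty(\beta)}V(\beta)<\infty$. Then for every sensor, $t\ge1/\lambda$ and $K>0$
\begin{equation}\label{main}
P^\nu\Big(\|\pi^\beta_t-\pi^\nu_t\|>\frac{K}{\sqrt{\lambda t}}\Big)\le CRK^{-1/5},
\qquad
E^\nu\|\pi^\beta_t-\pi^\nu_t\|\le CR(\lambda t)^{-1/10}.
\end{equation}
\end{theorem}

For the Wonham filter of a birth-death chain, \eqref{main} does not involve the number of states. Without a spectral gap and without regularity of the densities, the convergence is still uniform.

\begin{theorem}\label{th-erg}
Assume only that $X$ is positive recurrent and $\nu\ll\beta\ll\mu$. Then
\begin{equation}\label{unif}
\lim_{t\to\infty}\ \sup_{(h,\sigma)}E^\nu\|\pi^\beta_t-\pi^\nu_t\|=0 .
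\end{equation}
\end{theorem}

The order $t^{-1/2}$ in the first bound of \eqref{main} is exact.

\begin{theorem}\label{th-low}
Assume $X$ is a positive recurrent solution of $dX_t=a(X_t)dt+d\widetilde W_t$ on $\mathbb R$, where $a$ is globally Lipschitz and $\widetilde W$ is a Wiener process. Assume $\nu=\mu$, $\beta\ne\mu$, and $d\beta/d\mu$ is positive and continuously differentiable. Then there is $c>0$ with the following property. For every large $t$ one can find a smooth bounded $h:\mathbb R\to\mathbb R^2$ and $\sigma>0$ such that
\begin{equation}\label{low}
P^\nu\Big(\|\pi^\beta_t-\pi^\nu_t\|>\frac c{\sqrt t}\Big)\ge c .
\end{equation}
\end{theorem}

Theorems \ref{th-rate} and \ref{th-low} both apply, for example, to $a(x)=-x$ and $d\beta/d\mu=1+\frac12\tanh x$. The sensor in \eqref{low} depends on $t$, and a fixed sensor may give faster convergence. The sharp statement is the one in probability. We do not claim that the exponents $1/5$ and $1/10$ are optimal, and the best uniform rate in the mean is left between $t^{-1/10}$ and $t^{-1/2}$. In Section \ref{sec-low} we also show that \eqref{unif} is false in dimension two, and false in dimension one if $h$ may depend on time.

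For a fixed sensor with $\sigma>0$, stability of the filter for ergodic signals is known in great generality, without a rate, from van Handel \cite{vH} (see also \cite{TvH}). That theorem needs nondegenerate noise, and for general signals it fails at $\sigma=0$ (\cite[Section 3]{BCL}). So Theorem \ref{th-erg} is not covered by it even for a single noiseless sensor. Rates on continuous state spaces have been obtained under compactness \cite{AZ2}, for linear observations \cite{A,St,BR}, under log-concavity \cite{Wh}, and under joint conditions on the signal and the likelihood \cite{DFMP}. The recent approach of \cite{KiM,M} expresses rates through Poincar\'e constants of the signal-observation pair. We know of no earlier bound for a diffusion on the line that holds for all sensors.

As in \cite{CL} and \cite{COC}, we start from the conditional law of $X_0$ given $\Y_t$ and $X_t$. Let $A$ measure how much the end of a time window tells about its beginning, beyond the observations, and let $B$ be its mirror image. In one dimension the filter preserves order. This follows from the path switching of Karlin and McGregor \cite{KM}, and is familiar in partially observed control \cite{Lo}. We show that if $B$ is often large, then two ordered filters have different time averages. The observations therefore tell them apart, and $A$ decreases. Symmetrically, large $A$ makes $B$ decrease. Hence few instants can be remembered both by the distant past and by the distant future. By reversibility, these two events are conditionally independent and equally likely, so each of them is rare. This last step is modelled on the Sparre Andersen decomposition for the persistence of random walks (see \cite{DDG}).

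\section{Proof of Theorem \ref{th-rate}}

We work under $P=P^\mu$ and extend $X$, $W$ and $Y$ to all real times. Put $\Y_{r,s}=\sigma\{Y_u-Y_r,\ r\le u\le s\}$, so that $\Y_t=\Y_{0,t}$. The model has the following two properties.
\begin{itemize}
\item[(M)] Given $X_s$, the families $\{X_u,Y_u-Y_s;\ u\le s\}$ and $\{X_u,Y_u-Y_s;\ u\ge s\}$ are independent.
\item[(R)] The finite-dimensional distributions of $(X_u,Y_u)$ are the same as those of $(X_{s+u},Y_{s+u}-Y_s)$ and of $(X_{-u},-Y_{-u})$.
\end{itemize}

Let $f=d\beta/d\mu$ and $m=E(f(X_0)|\Y_t)$. Since $dP^\beta=f(X_0)dP$, the Bayes formula gives, for bounded $\varphi$,
$$
m\,\pi^\beta_t(\varphi)=E\Big(\varphi(X_t)E\big(f(X_0)|\Y_t,X_t\big)\Big|\Y_t\Big).
$$
Therefore
\begin{equation}\label{bayes}
m\,\|\pi^\beta_t-\pi^\mu_t\|=E\Big(\big|E\big(f(X_0)|\Y_t,X_t\big)-m\big|\ \Big|\ \Y_t\Big).
\end{equation}

For an integrable random variable $Z$ and a $\sigma$-field $\G$, put $p(c)=P(Z>c|\G)$ and
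\begin{equation}\label{disp}
D(Z|\G)=\min_{c\in\mathbb R}E\big(|Z-c|\,\big|\,\G\big)=\int_{\mathbb R}\min\big(p(c),1-p(c)\big)\,dc .
\end{equation}
The minimum is attained at a conditional median of $Z$.

Fix a nondecreasing function $g$ with $\mu(g)=0$ and $\|g\|_4\le1$. For $r\le s$ set
\begin{align*}
\rho_{r,s}&=E\big(g(X_r)|\Y_{r,s},X_s\big), & A_{r,s}&=D(\rho_{r,s}|\Y_{r,s}),\\
\phi_{r,s}&=E\big(g(X_s)|\Y_{r,s},X_r\big), & B_{r,s}&=D(\phi_{r,s}|\Y_{r,s}).
\end{align*}
Time reversal interchanges $\rho$ with $\phi$, and $A$ with $B$. By the triangle inequality,
\begin{equation}\label{mean}
E\Big(\big|\rho_{0,t}-E(g(X_0)|\Y_t)\big|\ \Big|\ \Y_t\Big)\le2A_{0,t}.
\end{equation}

\subsection{Auxiliary lemmas}
The first four lemmas do not use the spectral gap.

\begin{lemma}\label{lem-super}
For $0\le s\le t$,
\begin{equation}\label{contr}
A_{0,t}\le D(\rho_{0,s}|\Y_t),\qquad B_{0,t}\le D(\phi_{s,t}|\Y_t).
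\end{equation}
Moreover, $(A_{0,t})_{t\ge0}$ is a $(\Y_t)$-supermartingale.
\end{lemma}

\begin{proof}
By (M), $E(g(X_0)|\Y_t,X_s,X_t)=\rho_{0,s}$ and $E(g(X_t)|\Y_t,X_0,X_s)=\phi_{s,t}$. Hence $\rho_{0,t}=E(\rho_{0,s}|\Y_t,X_t)$ and $\phi_{0,t}=E(\phi_{s,t}|\Y_t,X_0)$, and \eqref{contr} follows from the Jensen inequality. If $M$ is a median of $\rho_{0,s}$ given $\Y_s$, then \eqref{contr} gives $A_{0,t}\le E(|\rho_{0,s}-M|\,|\,\Y_t)$. So $E(A_{0,t}|\Y_s)\le A_{0,s}$.
\end{proof}

\begin{lemma}\label{lem-noise}
Fix $h$, and let $Y^{(0)}$ be the observation with $\sigma=0$. Observations $Y^{(n)}$ with $\sigma=n^{-1/2}$, $n\ge1$, can be defined on one probability space in such a way that
$$
E\big(\xi|\Y^{(n)}_t\vee\mathcal H\big)\to E\big(\xi|\Y^{(0)}_t\vee\mathcal H\big)\quad\text{a.s. and in }L^1
$$
for every integrable functional $\xi$ of $X$ and every $\sigma$-field $\mathcal H\subseteq\sigma(X)$.
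\end{lemma}

\begin{proof}
Let $W^1,W^2,\ldots$ be Wiener processes independent of each other and of $X$. Put $Z^i=Y^{(0)}+W^i$ and $Y^{(n)}=n^{-1}\sum_{i\le n}Z^i$. The differences $Z^i-Y^{(n)}$, $i\le n$, are independent of $(X,Y^{(n)})$. So $\Y^{(n)}_t$ may be replaced by the $\sigma$-field generated by $Z^1,\ldots,Z^n$ on $[0,t]$. By the law of large numbers, these $\sigma$-fields increase to the one generated by $Y^{(0)},W^1,W^2,\ldots$ on $[0,t]$. The claim follows from martingale convergence and the independence of the $W^i$ from $X$.
\end{proof}

We say that a random variable \emph{increases in $X_r$ given $\G$} if it equals $\Phi(\omega,X_r)$ a.s., where $\Phi$ is $\G\otimes\mathcal B(\mathbb S)$-measurable, takes values in $[-\infty,\infty]$ and is nondecreasing in its second argument.

\begin{lemma}\label{lem-mono}
Given $\Y_{r,s}$, the variable $\phi_{r,s}$ increases in $X_r$, and $\rho_{r,s}$ increases in $X_s$.
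\end{lemma}

\begin{proof}
By (R) it suffices to consider $\phi_{0,s}$. Suppose first that $g$ is bounded and $\sigma>0$. Dividing $Y$ by $\sigma$, we may take $\sigma=1$. Under an auxiliary measure $\widetilde P$, let $X,X'$ be stationary copies of the signal and $Y$ a Wiener process, all three independent. Put
$$
L=\exp\Big(\int_0^sh(X_u)\cdot dY_u-\frac12\int_0^s|h(X_u)|^2du\Big),
$$
and define $L'$ in the same way from $X'$. Write $z(Y,X_0)=\widetilde E(L|Y,X_0)\in(0,\infty)$. By the Kallianpur--Striebel formula, $\phi_{0,s}=\Phi(Y,X_0)$, where $z(Y,X_0)\Phi(Y,X_0)=\widetilde E(Lg(X_s)|Y,X_0)$. By independence,
\begin{multline*}
z(Y,X_0)z(Y,X_0')\big(\Phi(Y,X_0')-\Phi(Y,X_0)\big)\\
=\widetilde E\Big(LL'\big(g(X'_s)-g(X_s)\big)\Big|Y,X_0,X_0'\Big).
\end{multline*}
Let $\zeta$ be the first meeting time of $X$ and $X'$, and interchange the two paths after $\zeta$. By the strong Markov property, this preserves the law of $(X,X',Y)$. It does not change $X_0$, $X_0'$, $\zeta$ or $LL'$, and on $\{\zeta\le s\}$ it changes the sign of $g(X_s')-g(X_s)$. Thus $\{\zeta\le s\}$ contributes nothing to the right-hand side. On $\{\zeta>s,\ X_0<X_0'\}$ we have $X_s<X_s'$.

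It follows that, for almost every $y$, $\Phi(y,x)\le\Phi(y,x')$ for $\mu\otimes\mu$-almost all $x<x'$. The $\mu$-essential supremum of $\Phi(y,\cdot)$ over $(-\infty,x]$ is then a jointly measurable version of $\Phi(y,x)$, nondecreasing in $x$.

Upper limits of nondecreasing functions are nondecreasing, so truncation covers unbounded $g$. For $\sigma=0$, Lemma \ref{lem-noise} similarly represents $\phi_{0,s}$ as a function of $(Y^{(0)},W^1,W^2,\ldots,X_0)$ that is nondecreasing in $X_0$. By the Fubini theorem, the $W^i$ can be frozen at a typical value.
\end{proof}

From now on $N\ge1$ is an integer, and stopping times are integer valued and refer to $(\Y_j)_{j=0,1,\ldots}$. The next lemma says that if the sum of the $B_{0,j}$ is large, then two ordered hypotheses about the signal cannot both stay plausible.

\begin{lemma}\label{lem-test}
Let $\tau\le\tau'\le N$ be stopping times and $\Sigma=\sum_{\tau<j\le\tau'}B_{0,j}$. Let $Z$ be such that $ZI(\tau=k)$ increases in $X_k$ given $\Y_k$, for every $k$. Let $w^\pm=F^\pm(Z)$ be square integrable, where $F^+\ge0$ is nondecreasing, $F^-\ge0$ is nonincreasing and $F^+F^-=0$. Put $w=w^++w^-$ and $\hat w^\pm_j=E(w^\pm|\Y_j)$. If $g=u-T_1u+e$ with $u,e\in L^4(\mu)$, then
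\begin{equation}\label{test}
E\Big(\min(\hat w^+_{\tau'},\hat w^-_{\tau'})\,\Sigma^2\Big)
\le36\,E\Big(w\sum_{j=1}^{N+1}u^2(X_j)\Big)+4N\,E\Big(w\sum_{j=1}^Ne^2(X_j)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Define two filters by $\pi_j^\pm(\varphi)=E(w^\pm\varphi(X_j)|\Y_j)/\hat w^\pm_j$, with $0/0=0$. We first show that
\begin{equation}\label{sep}
\pi_j^+(g)-\pi_j^-(g)\ge B_{0,j}\quad\text{on }\{\tau<j,\ \hat w_j^+>0,\ \hat w_j^->0\}.
\end{equation}
Work on the part of this event where $\tau=k$, and let $\alpha$ be the conditional law of $X_k$ given $\Y_j$. With the observations fixed, $w^+$, $w^-$ and $\phi=\phi_{k,j}$ are functions of $X_k$. Here $w^+$ is nondecreasing, $w^-$ is nonincreasing, and $\phi$ is nondecreasing by Lemma \ref{lem-mono}. By (M), $\pi^\pm_j(g)=\alpha(w^\pm\phi)/\alpha(w^\pm)$.

The set $U=\{w^+>0\}$ is an upper half-line in $\mathbb S$ on which $w^-=0$, and $0<\alpha(U)<1$. Choose $c\in\mathbb R$ with $\phi\ge c$ on $U$ and $\phi\le c$ on $U^c$. Chebyshev's inequality for monotone functions, applied under $\alpha(\cdot|U)$ and under $\alpha(\cdot|U^c)$, gives
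\begin{align*}
\pi_j^+(g)-\pi_j^-(g)&\ge\alpha(\phi|U)-\alpha(\phi|U^c)\\
&=\alpha\big(|\phi-c|\,\big|\,U\big)+\alpha\big(|\phi-c|\,\big|\,U^c\big)\ge\alpha\big(|\phi-c|\big)\ge D(\phi_{k,j}|\Y_j).
\end{align*}
Together with \eqref{contr}, this proves \eqref{sep}.

Put $S^\pm=\sum_{\tau<j\le\tau'}\pi_j^\pm(g)$. A nonnegative martingale stays at zero once it gets there. So \eqref{sep} gives $\Sigma\le S^+-S^-$ whenever both $\hat w^\pm_{\tau'}$ are positive. Since $S^\pm$ are $\Y_{\tau'}$-measurable,
\begin{equation}\label{twoS}
E\big(\min(\hat w^+_{\tau'},\hat w^-_{\tau'})\Sigma^2\big)\le2E\big(w^+(S^+)^2\big)+2E\big(w^-(S^-)^2\big).
\end{equation}

Consider the finite measure $dQ=w^+dP$, for which $\pi^+_j(\varphi)=E_Q(\varphi(X_j)|\Y_j)$. Put $a_j=E_Q(u(X_j)|\Y_j)$ and $b_j=E_Q(u(X_{j+1})|\Y_j)$. The variable $w^+I(\tau\le j)$ is determined by $(X,Y)$ up to time $j$. Hence $b_j=\pi^+_j(T_1u)$ on $\{\tau\le j\}$, and
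$$
S^+=b_\tau-b_{\tau'}+\sum_{\tau<j\le\tau'}(a_j-b_{j-1})+\sum_{\tau<j\le\tau'}\pi^+_j(e),\qquad Q\text{-a.s.}
$$
The $a_j-b_{j-1}$ are $Q$-martingale differences with second moments at most $E_Qu^2(X_j)$. Also, $b_\tau^2$ and $b_{\tau'}^2$ are at most $\sum_{j=0}^Nb_j^2$. So each of the first three terms has second moment at most $\sum_{j=1}^{N+1}E_Qu^2(X_j)$. The last term has second moment at most $N\sum_{j=1}^NE_Qe^2(X_j)$. Therefore
$$
E\big(w^+(S^+)^2\big)\le18\sum_{j=1}^{N+1}E_Qu^2(X_j)+2N\sum_{j=1}^NE_Qe^2(X_j).
$$
The same argument applies to $w^-$, and \eqref{twoS} gives \eqref{test}.
\end{proof}

For $\eps,b>0$ define, with $\min\emptyset=\infty$,
\begin{gather*}
\theta=\min\{j\ge0:A_{0,j}\le2\eps\},\qquad
\theta'=\min\Big\{j>\theta:\sum_{\theta<i\le j}B_{0,i}\ge b\Big\},\\
F(\eps,b)=\{\theta'\le N,\ A_{0,\theta'}>\eps\}.
\end{gather*}
On this event $A$ has come down to $2\eps$, and is still above $\eps$ when $B$ has accumulated a further amount $b$.

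\begin{lemma}\label{lem-half}
Assume $X$ has spectral gap $\lambda\ge1$, and $\eps\ge N^{-1/2}$. Then
$$
P\big(F(\eps,b)\big)\le C\sqrt N/b .
$$
\end{lemma}

\begin{proof}
The operator $T_k-\mu$ has norm at most $\exp(-k)$ in $L^2(\mu)$ and at most $2$ in $L^\infty(\mu)$. By the Riesz--Thorin theorem, $\|T_kg\|_4\le\sqrt2\exp(-k/2)$. So $u=\sum_{k\ge0}T_kg$ satisfies $\|u\|_4\le4$ and $g=u-T_1u$. The sum $\sum_{j=1}^{N+1}u^2(X_j)$ has mean at most $CN$ and, by the spectral gap, variance at most $CN$. By the Cauchy--Schwarz inequality, \eqref{test} becomes
\begin{equation}\label{test2}
E\big(\min(\hat w^+_{\tau'},\hat w^-_{\tau'})\Sigma^2\big)\le C\Big(N\,Ew+\sqrt{N\,Ew^2}\Big).
\end{equation}

Take $\tau=\theta\wedge N$ and $\tau'=\theta'\wedge N$. Let $M_k$ be a median of $\rho_{0,k}$ given $\Y_k$. Put $Z=(\rho_{0,k}-M_k)/\eps$ on $\{\theta=k\}$, $k\le N$, and $Z=0$ on $\{\theta>N\}$. By Lemma \ref{lem-mono}, $Z$ is admissible in Lemma \ref{lem-test}. By the definition of $\theta$, $E|Z|\le2$. Further,
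$$
M_k^2\le2E(\rho_{0,k}^2|\Y_k),\qquad \sum_{k\le N}E(\rho^2_{0,k};\theta=k)\le Eg^2(X_0)\le1,
$$
so that $\sqrt{EZ^2}\le3/\eps\le3\sqrt N$.

Let $n=b/\sqrt N$. We may assume $n\ge1$, since otherwise there is nothing to prove. Put
$$
p(c)=P(Z>c|\Y_{\tau'}),\quad \alpha^+=E\big((Z-n)^+|\Y_{\tau'}\big),\quad \alpha^-=E\big((-n-Z)^+|\Y_{\tau'}\big).
$$
On $F=F(\eps,b)$, \eqref{contr} and \eqref{disp} give
$$
1<D(Z|\Y_{\tau'})\le\int_{-n}^n\min\big(p(c),1-p(c)\big)dc+\alpha^++\alpha^- .
$$
The right-hand side stays at least $1$ when $\alpha^\pm$ are replaced by $\min(\alpha^\pm,1)$. Hence, on $F$,
\begin{multline*}
1\le\int_{-n}^n\min\big(p(c),1-p(c)\big)dc+\min\big(\alpha^+,1-p(n)\big)\\
+\min\big(p(-n),\alpha^-\big)+P\big(|Z|\ge n\,\big|\,\Y_{\tau'}\big).
\end{multline*}
The three minima are $\min(\hat w^+_{\tau'},\hat w^-_{\tau'})$ for the following pairs $(w^+,w^-)$:
$$
\big(I(Z>c),I(Z\le c)\big),\quad\big((Z-n)^+,I(Z\le n)\big),\quad\big(I(Z>-n),(-n-Z)^+\big).
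$$
In each case $w\le1+|Z|$, so the right-hand side of \eqref{test2} is at most $CN$. Since $\Sigma\ge b$ on $F$, each minimum has integral at most $CN/b^2=C/n^2$ over $F$. Thus $P(F)\le(2n+2)C/n^2+2/n\le(4C+2)/n$.
\end{proof}

We come to the main estimate. Put
$$
\psi(x)=\psi_{N,\eps}(x)=P\big(A_{0,j}>\eps\text{ for }j=0,\ldots,N\ \big|\ X_0=x\big),
$$
and introduce the random set
$$
G_0=\big\{s\in\{0,\ldots,N\}:\ A_{s,s+j}>\eps\text{ and }B_{s-j,s}>\eps\text{ for }j=0,\ldots,N\big\}.
$$
Here the conditions on $A$ involve only the observations after $s$, and those on $B$ only the observations before $s$. By (M) they are independent given $X_s$, and by (R) each has conditional probability $\psi(X_s)$. Therefore
\begin{equation}\label{EG}
E|G_0|=(N+1)\,\mu(\psi^2).
\end{equation}

\begin{lemma}\label{lem-key}
Assume $X$ has spectral gap $\lambda\ge1$. Then for all $\eps>0$
$$
\mu(\psi_{N,\eps}^2)\le C\big(\eps\sqrt N\big)^{-1/2}.
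$$
\end{lemma}

\begin{proof}
We may assume $\eps\sqrt N\ge1$. Call a set $G\subseteq\{0,\ldots,N\}$ \emph{$\eta$-rigid} if for every $s\in G$ and integer $j$
$$
A_{s,j}>\eta\ \text{ when }s\le j\le\max G,\qquad B_{j,s}>\eta\ \text{ when }\min G\le j\le s .
$$
The set $G_0$ is $\eps$-rigid. Since $A_{s,s}\le\|g\|_1\le1$, an $\eta$-rigid set with $\eta\ge1$ is empty. We shall double $\eta$ repeatedly, each time deleting few points.

For $k\ge0$ put
$$
\eps_k=2^k\eps,\qquad x_k=\eps_k\sqrt N,\qquad n_k=\big\lceil Nx_k^{-1/2}\big\rceil,\qquad b_k=n_k\eps_k\ge\sqrt{Nx_k}.
$$
Call $s\in\{0,\ldots,N\}$ \emph{$k$-exceptional} if $F(\eps_k,b_k)$ occurs when, in its definition, $(A_{0,j},B_{0,j})_{j\ge0}$ is replaced either by $(A_{s,s+j},B_{s,s+j})_{j\ge0}$ or by $(B_{s-j,s},A_{s-j,s})_{j\ge0}$. By (R) and Lemma \ref{lem-half},
\begin{equation}\label{exc}
P(s\text{ is $k$-exceptional})\le Cx_k^{-1/2}.
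\end{equation}
Obtain $G_{k+1}$ from $G_k$ by deleting its $n_k$ smallest elements, its $n_k$ largest elements and all its $k$-exceptional elements. We claim that if $G_k$ is $\eps_k$-rigid, then $G_{k+1}$ is $\eps_{k+1}$-rigid.

Suppose that $s\in G_{k+1}$ and $A_{s,j}\le2\eps_k$ for some $j$ with $s\le j\le\max G_{k+1}$. Let $\theta,\theta'$ be the times in the definition of $F(\eps_k,b_k)$, computed forward from $s$. Then $s+\theta\le\max G_{k+1}$. So each of the $n_k$ largest elements $s'$ of $G_k$ exceeds $s+\theta$, and it satisfies $B_{s,s'}>\eps_k$ because $G_k$ is rigid. These terms alone add up to more than $b_k$, whence $s+\theta'\le\max G_k\le N$. Rigidity of $G_k$ now gives $A_{s,s+\theta'}>\eps_k$. Thus $s$ is $k$-exceptional, a contradiction. The condition on $B$ follows in the same way with time reversed, using the $n_k$ smallest elements of $G_k$. The claim is proved.

Consequently $G_k$ is empty as soon as $\eps_k\ge1$. While $\eps_k<1$ we have $Nx_k^{-1/2}\ge1$, so $n_k\le2Nx_k^{-1/2}$. Counting the deleted points and using \eqref{exc}, we get
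$$
E|G_0|\le C(N+1)\sum_{k\ge0}x_k^{-1/2}\le4C(N+1)\big(\eps\sqrt N\big)^{-1/2}.
$$
It remains to apply \eqref{EG}.
\end{proof}

\subsection{The proof of (\ref{main})}

Let $N=\lfloor\lambda t\rfloor$, so that $N\le\lambda t\le2N$, and take $t/N$ as the unit of time. This turns the sensor into another sensor, the horizon into $N$, and the spectral gap into $\lambda t/N\ge1$.

Let $f=d\beta/d\mu$, and note that $\|f\|_2\le V(\beta)$. Since $\mu(f)=1$, we can write $f=1+v_1g_1-v_2g_2$, where the $g_i$ are nondecreasing, $\mu(g_i)=0$, $\|g_i\|_4\le1$, $v_i\ge0$ and $v_1+v_2\le3V(\beta)$. Let $A^i$ and $\psi^i$ correspond to $g_i$. By \eqref{bayes} and \eqref{mean},
$$
m\,\|\pi^\beta_N-\pi^\mu_N\|\le2v_1A^1_{0,N}+2v_2A^2_{0,N}.
$$
For $\eps>0$ consider the $\Y_N$-measurable event
$$
H_\beta=\Big\{\min_{j=0,\ldots,N}A^i_{0,j}\le\eps\ \text{ for }i=1,2\Big\}.
$$
Lemma \ref{lem-super} and optional stopping give $E(A^i_{0,N};H_\beta)\le\eps$. As $m$ is the density of $P^\beta$ with respect to $P$ on $\Y_N$, it follows that
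$$
E^\beta\big(\|\pi^\beta_N-\pi^\mu_N\|;H_\beta\big)\le6V(\beta)\eps .
$$
By the Cauchy--Schwarz inequality and Lemma \ref{lem-key},
$$
P^\beta(H_\beta^c)\le\mu(f\psi^1)+\mu(f\psi^2)\le CV(\beta)\big(\eps\sqrt N\big)^{-1/4}.
$$
The same two bounds hold with $\nu$ in place of $\beta$. Put $H=H_\beta\cap H_\nu$. The triangle inequality and $P^\nu\le\|d\nu/d\beta\|_{L^\infty(\beta)}P^\beta$ give
$$
E^\nu\big(\|\pi^\beta_N-\pi^\nu_N\|;H\big)\le6R\eps,\qquad P^\nu(H^c)\le CR\big(\eps\sqrt N\big)^{-1/4}.
$$
The first bound in \eqref{main} follows from the Markov inequality with $\eps=K^{4/5}/\sqrt N$. The second follows with $\eps=N^{-1/10}$, because the distance never exceeds $2$. \qed

\section{The proof of (\ref{unif})}

{\bf 1.} Let $g$ be nondecreasing, with $\mu(g)=0$ and $|g|\le1$. We show that $EA_{0,t}\to0$ uniformly in the sensor.

By \eqref{contr} with $s=0$, $A_{0,N}\le D(g(X_0)|\Y_N)$. Apply Lemma \ref{lem-test} with $\tau=0$, $\tau'=N$, $Z=g(X_0)$, $w^+=I(Z>c)$, $w^-=I(Z\le c)$, and
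$$
u=\sum_{0\le k<l}T_kg,\qquad e=T_lg,\qquad l=\lfloor N^{1/4}\rfloor .
$$
Integrating over $c\in[-1,1]$ and using \eqref{disp}, we obtain
\begin{equation}\label{kappa}
E\Big(A_{0,N}\Big(\sum_{j=1}^NB_{0,j}\Big)^2\Big)\le72(N+1)l^2+8N^2\|T_lg\|_2^2=:N^2\kappa_N .
\end{equation}
Here $\kappa_N\to0$, and $\kappa_N$ does not depend on the sensor.

Fix $\eps,\eta>0$ and let $n=\lceil\eta N\rceil$. If $s\in G_0$ is not among the $n$ largest elements of $G_0$, then $A_{s,s+N}>\eps$ and $\sum_{j=1}^NB_{s,s+j}>n\eps$. By \eqref{kappa} and (R), for each $s$ this has probability at most $\kappa_N/(\eta^2\eps^3)$. So \eqref{EG} gives
$$
\mu(\psi^2_{N,\eps})\le\frac n{N+1}+\frac{\kappa_N}{\eta^2\eps^3}.
$$
Since $\eta$ is arbitrary, $\mu(\psi_{N,\eps}^2)\to0$ uniformly in the sensor. Finally, $A_{0,t}$ is a supermartingale bounded by $1$. Hence, for $t\ge N$,
$$
EA_{0,t}\le EA_{0,N}\le\eps+\mu(\psi_{N,\eps}),
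$$
and the claim follows.

\medskip
{\bf 2.} For $f\in L^1(\mu)$ put
$$
\Gamma_t(f)=\sup_{(h,\sigma)}E\big|E(f(X_0)|\Y_t,X_t)-E(f(X_0)|\Y_t)\big| .
$$
This is a seminorm which vanishes on constants and is at most $2\|f\|_1$. By step 1 and \eqref{mean}, $\Gamma_t(f)\to0$ for every bounded nondecreasing $f$. Linear combinations of such functions are dense in $L^1(\mu)$, so $\Gamma_t(f)\to0$ for all $f\in L^1(\mu)$. By \eqref{bayes}, $E^\beta\|\pi_t^\beta-\pi_t^\mu\|\le\Gamma_t(d\beta/d\mu)$, and likewise for $\nu$. Hence, for every $K>0$ and every sensor,
$$
E^\nu\|\pi^\beta_t-\pi^\nu_t\|\le\Gamma_t\Big(\frac{d\nu}{d\mu}\Big)+K\,\Gamma_t\Big(\frac{d\beta}{d\mu}\Big)+2\nu\Big(\frac{d\nu}{d\beta}>K\Big).
$$
Let $t\to\infty$ and then $K\to\infty$. \qed

\section{The proof of (\ref{low}) and two counterexamples}\label{sec-low}

Here $\nu=\mu$ and $f=d\beta/d\mu>0$. All the constructions use a noiseless observation for which $X_0$ is a function of $X_t$ and the observations on $[0,t]$. In this case \eqref{bayes} reads
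\begin{equation}\label{det}
\|\pi^\beta_t-\pi^\mu_t\|=\frac1m\,E\big(|f(X_0)-m|\ \big|\ \Y_t\big),\qquad m=E(f(X_0)|\Y_t).
\end{equation}
For fixed $t$, the distances for $\sigma=n^{-1/2}$ converge in probability to \eqref{det}. Indeed, by Lemma \ref{lem-noise}, $E(f(X_0)|\Y_t^{(n)},X_t)\to f(X_0)$ and $E(f(X_0)|\Y_t^{(n)})\to m$ in $L^1$. It remains to use \eqref{bayes} and to apply the lemma once more with $\xi=|f(X_0)-m|$.

\subsection{The proof of (\ref{low})}
By the remark just made, it suffices to prove \eqref{low} with $\sigma=0$ and then halve $c$. For $\delta>0$ take
$$
h(x)=\big(\cos(2\pi x/\delta),\ \sin(2\pi x/\delta)\big).
$$
Then $\Y_t$ is generated by the path of $X$ modulo $\delta$ on $[0,t]$. By continuity of the paths it determines $X_t-X_0$, so \eqref{det} applies. Moreover, $m=m(X)$ for a functional on paths which satisfies $m(x+\delta)=m(x)$.

Since $f$ is $C^1$ and not constant, there are $\gamma>0$ and a compact interval $J$ of positive length such that $|f(y+\delta)-f(y)|\ge2\gamma\delta$ for $y\in J$ and all small $\delta$. The measure $\mu$ has a positive density, so $p:=\mu(J)/4>0$. Let $\mathcal E$ be the set of paths $x$ with $|f(x_0)-m(x)|\ge\gamma\delta$. If $X_0\in J$, then at least one of $X$ and $X+\delta$ lies in $\mathcal E$. Hence
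\begin{equation}\label{either}
P(X\in\mathcal E)+P(X+\delta\in\mathcal E)\ge4p .
\end{equation}

Let $\ell>0$ be a Lipschitz constant of $a$. The process $X+\delta$ has drift $a(\cdot-\delta)$, and its initial law $\mu_\delta$ is a translate of $\mu$. By the Girsanov theorem and the Pinsker inequality, the laws of $X$ and $X+\delta$ on $[0,t]$ are at total variation distance at most
$$
\|\mu_\delta-\mu\|+\ell\delta\sqrt t .
$$
Choose $\delta=p/(\ell\sqrt t)$. For large $t$ this distance is at most $2p$, and \eqref{either} gives $P(X\in\mathcal E)\ge p$. Therefore $P(X\in\mathcal E|\Y_t)\ge p/2$ with probability at least $p/2$. Also $P(m>4/p)\le p/4$, since $Em=1$. By \eqref{det}, with probability at least $p/4$,
$$
\|\pi^\beta_t-\pi^\mu_t\|\ge\frac p4\cdot\frac p2\cdot\gamma\delta=\frac{\gamma p^3}{8\ell\sqrt t}.
$$
This proves \eqref{low}. \qed

\subsection{Two counterexamples}
Formulas \eqref{bayes}, \eqref{det} and Lemma \ref{lem-noise} use neither the dimension of the signal nor the fact that $h$ is independent of time. In both examples below, the noiseless distance is positive and constant in $t>0$. So the analogue of \eqref{unif} fails, even if the supremum is restricted to $\sigma>0$.

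\medskip
{\bf 1.} \emph{Dimension two.} Let $X=X^1+iX^2$, where $X^1,X^2$ are independent stationary Ornstein--Uhlenbeck processes with $a(x)=-x$. Take $h(z)=z^2\in\mathbb C\cong\mathbb R^2$ and $f(z)=1+\frac12\tanh(\operatorname{Re}z)$. Almost surely $X$ never visits the origin. So the observations determine the path up to one global sign, which is determined by $X_t$. By symmetry, both signs have conditional probability $1/2$. Thus $m=1$, and \eqref{det} gives
$$
\|\pi^\beta_t-\pi^\mu_t\|=\tfrac12|\tanh X^1_0|,\qquad t>0 .
$$
This model satisfies (M) and (R), but it has no order structure.

\medskip
{\bf 2.} \emph{A time-dependent sensor.} Let $X$ be the scalar process with $a(x)=-x$, let $f(x)=1+\frac12\tanh x$, and take
$$
h(s,x)=\big(\cos(2\pi e^sx),\ \sin(2\pi e^sx)\big).
$$
Since $e^sX_s=X_0+\int_0^se^u\,d\widetilde W_u$, the $\sigma$-field $\Y_t$ is generated by the fractional part of $X_0$ and by $\widetilde W$ on $[0,t]$. The latter is independent of $X_0$. So \eqref{det} applies, and in it $\Y_t$ may be replaced by the fractional part of $X_0$. The resulting distance does not depend on $t$, and it is positive because $f$ is strictly increasing. Here the order structure is present, but (R) is lost.

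\begin{thebibliography}{99}

\bibitem{A} R. Atar, Exponential stability for nonlinear filtering of diffusion processes in a noncompact domain, {\em Ann. Probab.} {\bf 26} (1998), 1552--1574.

\bibitem{AZ} R. Atar, O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, {\em SIAM J. Control Optim.} {\bf 35} (1997), 36--55.

\bibitem{AZ2} R. Atar, O. Zeitouni, Exponential stability for nonlinear filtering, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 33} (1997), 697--725.

\bibitem{BCL} P. Baxendale, P. Chigansky, R. Liptser, Asymptotic stability of the Wonham filter: ergodic and nonergodic signals, {\em SIAM J. Control Optim.} {\bf 43} (2004), 643--669.

\bibitem{BR} V. B. Bui, S. Rubenthaler, Stability of the optimal filter in continuous time: beyond the Bene\v s filter, arXiv:1604.03345.

\bibitem{CL} P. Chigansky, R. Liptser, On exponential stability of Wonham filter, arXiv:math/0204263.

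\bibitem{COC} J. M. C. Clark, D. Ocone, C. Coumarbatch, Relative entropy and error bounds for filtering of Markov processes, {\em Math. Control Signals Systems} {\bf 12} (1999), 346--360.

\bibitem{CF} S. N. Cohen, E. Fausti, Exponential contractions and robustness for approximate Wonham filters, arXiv:2305.02256.

\bibitem{DDG} A. Dembo, J. Ding, F. Gao, Persistence of iterated partial sums, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 49} (2013), 873--884.

\bibitem{DFMP} R. Douc, G. Fort, E. Moulines, P. Priouret, Forgetting the initial distribution for hidden Markov models, {\em Stochastic Process. Appl.} {\bf 119} (2009), 1235--1256.

\bibitem{IM} K. It\^o, H. P. McKean, {\em Diffusion Processes and their Sample Paths}, Springer, 1965.

\bibitem{KM} S. Karlin, J. McGregor, Coincidence probabilities, {\em Pacific J. Math.} {\bf 9} (1959), 1141--1164.

\bibitem{KiM} J. W. Kim, P. G. Mehta, Variance decay property for filter stability, arXiv:2305.12850.

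\bibitem{Lo} W. S. Lovejoy, Some monotonicity results for partially observed Markov decision processes, {\em Oper. Res.} {\bf 35} (1987), 736--743.

\bibitem{M} P. G. Mehta, Duality theory for filter stability in hidden Markov models, arXiv:2610.15085.

\bibitem{RW} L. C. G. Rogers, D. Williams, {\em Diffusions, Markov Processes and Martingales}, Vol. 2, Cambridge University Press, 2000.

\bibitem{St} W. Stannat, Stability of the filter equation for a time-dependent signal on $\mathbb R^d$, {\em Appl. Math. Optim.} {\bf 52} (2005), 39--71.

\bibitem{TvH} X. T. Tong, R. van Handel, Ergodicity and stability of the conditional distributions of nondegenerate Markov chains, {\em Ann. Appl. Probab.} {\bf 22} (2012), 1495--1540.

\bibitem{vH} R. van Handel, The stability of conditional Markov processes and Markov chains in random environments, {\em Ann. Probab.} {\bf 37} (2009), 1876--1925.

\bibitem{Wh} N. Whiteley, Dimension-free Wasserstein contraction of nonlinear filters, arXiv:1708.01582.

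\end{thebibliography}
\end{document}
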